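\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\CP}{C_{PI}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof That Langevin Monte-Carlo Learns\\ Depth Two Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Kumar, Jha and Mukherjee on the
excess population risk of regularized depth-$2$ nets trained by Langevin Monte Carlo
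(LMC). We recover their bound at every width, for both regression and
classification, with the same dependence on the Poincar\'e constant of the Gibbs
measure. The idea is to compare the law of the output with exponential tilts of the
Gibbs measure. This makes the risk bound linear in the Kullback--Leibler (KL) error
of the sampler, and we bound that error by a short induction. The proof needs no
Villani conditions, transport inequalities or R\'enyi discretization bounds, and it
applies at every positive regularization and temperature.
\end{abstract}

\section{Introduction}

To train a neural net is to try to minimize a population risk while seeing only a
non-convex empirical loss. Few algorithms are known to achieve this without
conditions on the width of the net or on how the labels are generated. One of them is
gradient descent with Gaussian noise of constant variance, or Langevin Monte Carlo.
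Given a potential $V$, a step-size $h$ and a standard Brownian motion $\mB$, its
iterates are
\begin{equation}\label{eq:lmc}
W_{(k+1)h}=W_{kh}-h\nabla V(W_{kh})+\sqrt2\,(\mB_{(k+1)h}-\mB_{kh}).
\end{equation}
Kumar, Jha and Mukherjee \cite[Theorem 4.1]{kjm} bounded the excess population risk
of these iterates when $V$ is a multiple of the regularized loss of a depth-$2$ net.
The only isoperimetric constant in their bound, and in their running time, is the
Poincar\'e constant $\CP$ of the Gibbs measure $\propto e^{-V}$. Their proof rests on
several substantial earlier theorems. Here we derive the result from textbook facts.

\subsection{Summary of Results}

Theorem~\ref{thm:main} is the risk bound of \cite{kjm}, without the lower threshold on
the regularization or the upper threshold on the temperature. It follows from three
statements. Theorem~\ref{thm:kl} brings the law of the last iterate within KL
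divergence $\delta$ of the Gibbs measure. Lemmas~\ref{lem:gen} and~\ref{lem:erm} bound
the generalization gap and the empirical excess risk of \emph{any} law that is this
close, each with an error linear in $\delta$.

We quote three results without proof: the Gaussian Poincar\'e inequality, the decay of
variance under a Poincar\'e inequality, and Girsanov's theorem.

\subsection{Comparison to Existing Literature}

\emph{Firstly,} the proof in \cite{kjm} passes from R\'enyi divergence to Wasserstein
distance and from there to the risk. It uses the R\'enyi convergence theorem for LMC
\cite[Theorem 7]{chewi}, Liu's transport--variance inequality \cite{liu}, and the
moment and Wasserstein continuity lemmas of \cite{rrt}. The detour arises because a
Poincar\'e inequality does not let KL divergence control the $2$-Wasserstein distance.
We never need that distance, so KL convergence suffices, and it is much easier to
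prove.

\emph{Secondly,} linearity in $\delta$ improves the running time. At a fixed
temperature we reach the bound in $\tilde O(1/\varepsilon)$ steps, whereas the proof in
\cite{kjm} takes $\tilde O(1/\varepsilon^2)$.

\emph{Thirdly,} \cite{kjm} obtains $\CP<\infty$ from the Villani conditions
\cite{gjm,gm,ssj}, which is where the regularization threshold enters. The
unregularized losses are bounded, so the classical argument of Holley and Stroock
\cite{hs} does this in one line. The availability of a perturbation argument is already
noted in the discussion in \cite{kjm}.

\section{Related Works}

\subsection{Review of Risk Bounds for Langevin Algorithms}

Raginsky, Rakhlin and Telgarsky \cite{rrt} split the excess risk into a sampling error,
the generalization gap of the Gibbs measure, and its empirical excess risk. They
control the first two with a log-Sobolev inequality, and \cite{kjm} adapts their scheme
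to the Poincar\'e constant. The Gaussian comparison that ends our Lemma~\ref{lem:erm}
comes from their Proposition~11.

The closest later simplification that we know is that of Naldi, Rando, Rosasco and
Villa \cite{naldi}, who also convert KL divergence directly into objective values. They
use a weighted Pinsker inequality, which costs $\sqrt{\KL}$, and the log-Sobolev
convergence theorem of \cite{vw}. Kinoshita and Suzuki \cite{ks} obtain a $1/\varepsilon$
rate, again under a log-Sobolev inequality. These results concern the optimization of a
given objective, and they do not give a population bound in terms of $\CP$. Tsipory et
al.\ \cite{tsipory} avoid the isoperimetric constant of the Gibbs measure, but they
study the training loss of wide nets in continuous time.

Leave-one-out stability is a standard route to generalization \cite{be}, and the
generalization of Gibbs measures and their samplers is studied in
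\cite{kuz,aminian,maurer}. The fact that a small Lipschitz tilt preserves the
Poincar\'e inequality is known, with the proof we use; see Cattiaux and Guillin
\cite[Theorem 2.1]{cg}. The step we have not seen elsewhere is to run the stability
argument on a tilted Gibbs measure, so that it covers approximate samplers at linear
cost.

\subsection{Review of Distributional Convergence of Langevin Monte-Carlo}

Comparing LMC with the diffusion by Girsanov's theorem goes back to Dalalyan and
Tsybakov \cite{dt}; see also \cite{dalalyan}. It is combined with a Poincar\'e inequality
in \cite{chewi}, in R\'enyi divergence, and in \cite{nakakita}, in Wasserstein distance.
Our proof of Theorem~\ref{thm:kl} uses three further known devices: the weak triangle
inequality \cite{mironov,ac3}, the sub-Gaussianity of the score \cite{negrea,ac2}, and
the control of gradient moments by the KL divergence being estimated \cite{ac3,zhang}.
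We claim no novelty for the rate in Theorem~\ref{thm:kl}. We prove it in full, including
these devices, so that no convergence theorem for LMC is assumed.

\section{The Mathematical Setup}

We identify the weight matrices $\R^{p\times d}$ with $\R^D$, where $D=pd$, and write
$|\cdot|$ for the Euclidean norm. For probability measures we write
$\mu(g)=\int g\,d\mu$ and $\|g\|_\mu=\mu(|g|^2)^{1/2}$. The KL and R\'enyi divergences are
$\KL(\pi\|\mu)=\pi(\log\frac{d\pi}{d\mu})$ and
$R_q(\pi\|\mu)=\frac1{q-1}\log\mu\big((\frac{d\pi}{d\mu})^q\big)$.

\begin{definition}[\textbf{Nets, Losses and Risk}]\label{def:loss}
Fix $a\in\R^p$ and a smooth activation $\sigma$ with $|\sigma|\le\sigma_0$,
$|\sigma'|\le\sigma_1$ and $|\sigma''|\le\sigma_2$. The net with weights
$w\in\R^{p\times d}$ is $f(x;w)=a^\top\sigma(wx)$. At a data point $z=(x,y)$ with
$|x|\le B_x$, its loss is either
\[
\ell_z(w)=\tfrac12\big(y-f(x;w)\big)^2\quad(|y|\le B_y)
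\qquad\text{or}\qquad
\ell_z(w)=\log\big(1+e^{-yf(x;w)}\big)\quad(y=\pm1).
\]
For $\lambda>0$ and an i.i.d.\ sample $S=(z_1,\dots,z_n)$ of such points, put
\[
F_S(w)=\frac1n\sum_{i=1}^n\ell_{z_i}(w)+\frac\lambda2|w|^2,\qquad
\gR(w)=\E F_S(w),\qquad \gR^*=\inf_w\gR(w).
\]
\end{definition}

\begin{lemma}[\textbf{Regularity of the Losses}]\label{lem:reg}
The losses are uniformly bounded, and there are constants $M,\alpha,\beta$ such that for
all $z$ and $S$,
\[
\sup\ell_z-\inf\ell_z\le M,\qquad |\nabla\ell_z|\le\alpha,\qquad
\nabla F_S\text{ is $\beta$-Lipschitz}.
\]
For any such constants, $\beta\ge\lambda$, and $F_S$ is $(m,b)$-dissipative, meaning that
\begin{equation}\label{eq:diss}
\ip{w}{\nabla F_S(w)}\ge m|w|^2-b\quad\text{for all }w,
\end{equation}
whenever $0<m<\lambda$ and $b\ge\alpha^2/(4(\lambda-m))$.
\end{lemma}

Explicit values are given in Appendix~\ref{app:reg}. Everything below holds for any
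valid choice of $M,\alpha,\beta$.

\begin{definition}[\textbf{Gibbs Measure and Poincar\'e Constant}]
For $s>0$ put
\[
\tau=s/2,\qquad V_S=F_S/\tau,\qquad L=\beta/\tau,\qquad \mu_S\propto e^{-V_S},
\]
so that $\nabla V_S$ is $L$-Lipschitz. Let $\CP$ be any constant such that, for almost
every $S$,
\begin{equation}\label{eq:pi}
\Var_{\mu_S}(\phi)\le\CP\|\nabla\phi\|_{\mu_S}^2\qquad\text{for all }\phi\in C_c^\infty.
\end{equation}
\end{definition}

The measure $\mu_S$ has Gaussian tails, so \eqref{eq:pi} extends by approximation to
Lipschitz $C^1$ functions. By Cauchy--Schwarz, a Poincar\'e inequality for a measure
$\mu$ with constant $C$ gives
\begin{equation}\label{eq:cov}
\Cov_\mu(\phi,\psi)\le C\,\|\nabla\phi\|_\mu\|\nabla\psi\|_\mu .
\end{equation}

\begin{lemma}[\textbf{Size of the Poincar\'e Constant}]\label{lem:pi}
For all $\lambda,s>0$, inequality \eqref{eq:pi} holds with the constant
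$(\tau/\lambda)e^{M/\tau}$. Every valid constant satisfies $\CP\ge1/L$.
\end{lemma}

This too is proved in Appendix~\ref{app:reg}. The upper bound serves only to show that
$\CP$ exists. All our estimates hold with the best constant.

\subsection{Exponential Tilts}

If $\mu(e^g)<\infty$, the \emph{tilt} of $\mu$ by $g$ is the probability measure
$\mu^g=e^g\mu/\mu(e^g)$. Our main tool is the Donsker--Varadhan inequality, in the
following form.

\begin{lemma}[\textbf{Change of Measure}]\label{lem:tilt}
If $\KL(\pi\|\mu)$ and $\mu(e^g)$ are finite, then
\[
\pi(g)\ \le\ \KL(\pi\|\mu)+\log\mu(e^g)\ \le\ \KL(\pi\|\mu)+\mu^g(g).
\]
\end{lemma}

\begin{proof}
The two inequalities say that $\KL(\pi\|\mu^g)\ge0$ and $\KL(\mu^g\|\mu)\ge0$.
\end{proof}

\subsection{The Algorithm and the Diffusion}

\begin{definition}[\textbf{LMC and Its Interpolation}]
Given $S$, run \eqref{eq:lmc} with $V=V_S$ from $W_0\sim\pi_0$, with $\mB$ independent of
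$(S,W_0)$. For $0\le u\le h$ put
$W_{kh+u}=W_{kh}-u\nabla V_S(W_{kh})+\sqrt2(\mB_{kh+u}-\mB_{kh})$. Given $S$, let $\pi_t$
be the law of $W_t$, and let $\nu_t$ be the law of the diffusion
$dY_t=-\nabla V_S(Y_t)\,dt+\sqrt2\,d\mB_t$ started from $\pi_0$.
\end{definition}

\begin{fact}[\textbf{Decay of Variance} {\cite[Theorem 4.2.5]{bgl}}]\label{fact:decay}
Write $\chi^2=e^{R_2}-1$. Under \eqref{eq:pi},
$\chi^2(\nu_t\|\mu_S)\le e^{-2t/\CP}\chi^2(\pi_0\|\mu_S)$.
\end{fact}

\begin{fact}[\textbf{Girsanov's Theorem} {\cite[Chapter 7]{ls}}]\label{fact:girsanov}
Let $dX_t=A_t(X)\,dt+\sqrt2\,d\mB_t$ and $dY_t=A'_t(Y)\,dt+\sqrt2\,d\mB_t$ have the same
initial law. Suppose that the drifts $A_t(x),A'_t(x)$ are progressively measurable and
bounded by a multiple of $1+\sup_{u\le t}|x_u|$. Then
\[
\KL\big(\mathrm{Law}(X_t)\,\|\,\mathrm{Law}(Y_t)\big)
\le\frac14\int_0^t\E|A_u(X)-A'_u(X)|^2\,du .
\]
\end{fact}

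\section{Main Result on Learning Nets of Any Width by Langevin Monte Carlo}

\begin{theorem}\label{thm:main}
Take either loss of Definition~\ref{def:loss}, any $p,d,n$, and any
$\lambda,s,\varepsilon>0$. Put $m=\lambda/2$ and $\bar\varepsilon=\min(1,\varepsilon)$, and
choose $b$ and $\delta$ in either of two ways:
\[
\text{(a)}\quad b\ge\frac{2\alpha^2}{3\lambda},\quad\delta=\frac{\bar\varepsilon}{5};
\qquad\qquad
\text{(b)}\quad b\ge\frac{\alpha^2}{2\lambda},\quad\delta=\frac{\bar\varepsilon^2}{5}.
\]
Let $H\ge\max\{1,R_2(\pi_0\|\mu_S)\}$ be finite, and suppose that
\begin{equation}\label{eq:schedule}
T:=Nh\ge\CP\Big(H+\log\frac1\delta\Big),\qquad h\le\frac{\delta}{4\,pd\,L^2\,T}.
\end{equation}
(The numbers $H,N,h$ may depend measurably on $S$.) Then, for all $\kappa_0,B\ge0$,
\begin{equation}\label{eq:main}
\E[\gR(W_{Nh})]-\gR^*\le\frac{\tilde C_3}{n}
+\frac{pds}{4}\log\left(\frac{e\beta}{m}\Big(\frac{2b}{spd}+1\Big)\right)
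+\Gamma\varepsilon,
\end{equation}
where
\begin{align*}
\tilde C_3&=16\sqrt2\,\Big(\beta^2\,\frac{b+spd/2}{m}+B^2\Big)\frac{\CP\,e^{2M/(sn)}}{s},\\
\Gamma&=\left(\beta\sqrt{\kappa_0+2\max\Big(1,\frac1m\Big)\Big(b+2B^2+\frac{pds}2\Big)}+B\right)
\sqrt{2\CP}.
\end{align*}
\end{theorem}

\begin{remark}
This contains \cite[Theorem 4.1]{kjm}, as we now check.

\emph{The bound.} Inequality \eqref{eq:main} is the one stated there. The constant
$\tilde C_3$ is that of Proposition~B.5 of \cite{kjm}, where $e^{2M/(sn)}$ is the value
given to $\sqrt{\mathcal C}$ by Lemma~B.4 and Claim~4. As there, one constant $\CP$ serves
for all samples. We keep $\kappa_0$ and $B$ only for comparison, since both may be set to
zero.

\emph{The schedule.} The convergence theorem in \cite{kjm} assumes
$R_2(\pi_0\|\mu_S)\ge1$, and $R_2\le R_3$, so we may take $H=R_3(\pi_0\|\mu_S)$. Then
\eqref{eq:schedule} allows $Nh=\tilde\Theta(\CP R_3)$ with
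$h=\tilde\Theta\big(\delta/(pd\,\CP L^2R_3)\big)$. Our $L$ is the smoothness parameter of
the potential, for which \cite{kjm} writes $\tilde\beta$. Any smaller step with the same
horizon is also allowed, which covers the further factor $\min\{1,\dots\}$ in their
step-size.

\emph{The two cases.} The step-size printed with the theorem in \cite{kjm} is
proportional to $\ln(1+\varepsilon)$, while the proof there works at accuracy
$\ln(1+\varepsilon^2)$. Case (a) proves the theorem as printed, which asserts the existence
of dissipativity constants $m,b$. Case (b) proves it with the accuracy and the pair
$(m,b)=(\lambda/2,\alpha^2/(2\lambda))$ used in that proof. For $p\ge3$, case (a) also
covers the numerical value of $b$ in Claim~3 of \cite{kjm}, because the Lipschitz bounds
used there are at least $\min(\sqrt p,p/2)$ times those of Appendix~\ref{app:reg}.
\end{remark}

The only property of LMC that the proof uses is the following.

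\begin{theorem}[\textbf{Convergence of LMC in KL Divergence}]\label{thm:kl}
Let $\delta\in(0,1]$ and $H\ge\max\{1,R_2(\pi_0\|\mu_S)\}$. If \eqref{eq:pi} and
\eqref{eq:schedule} hold, then $\KL(\pi_{Nh}\|\mu_S)\le\delta$.
\end{theorem}

Theorem~\ref{thm:kl} is proved in Appendix~\ref{app:kl}, and Theorem~\ref{thm:main} in
Appendix~\ref{app:risk}.

\subsection{Sketch of the Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:kl} and Lemma~\ref{lem:tilt}, the mean of a function $g$ under the
output law is at most $\delta$ plus its mean under the explicit measure $\mu_S^g$. We use
this twice.

(i) Let $g$ be a small multiple of $\gR-F_S$. The tilt has Poincar\'e constant at most
$2\CP$, and each data point enters its potential with weight $O(1/n)$. The effect of
deleting that point is a covariance, which \eqref{eq:cov} bounds by $O(\CP/n)$.

(ii) Let $g$ be a small multiple of $|w|^2$. The tilted potential is still dissipative,
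so integration by parts bounds the second moment. Comparison with a Gaussian then bounds
the empirical excess risk.

\section{Discussion}

Lemmas~\ref{lem:gen} and~\ref{lem:erm} do not refer to LMC. Any sampler with a KL
guarantee therefore satisfies the same risk bound, in the sharper form
\eqref{eq:master}. We have not reproved the R\'enyi convergence of
\cite[Theorem 4.2]{kjm}, which is a stronger sampling statement than
Theorem~\ref{thm:kl}. The learning guarantee does not need it.

Two limitations of the original theorem remain. The risk $\gR$ includes the regularizer,
and $\CP$ may be exponentially large in $1/s$. It would be useful to know which data
distributions make $\CP$ much smaller than the bound in Lemma~\ref{lem:pi}, and whether
tilting can handle the squared loss with unbounded activations.

\appendix

\section{Proof of Theorem~\ref{thm:kl}}\label{app:kl}

\begin{proof}
Fix $S$ and write $V=V_S$, $\mu=\mu_S$ and $K_k=\KL(\pi_{kh}\|\mu)$.

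\textbf{Step 1: The divergence controls the gradient.}
Smoothness gives $V(w-\xi)\le V(w)-\ip{\xi}{\nabla V(w)}+L|\xi|^2/2$. Since
$\int e^{-V(w-\xi)}dw=\int e^{-V(w)}dw$, it follows that
$\mu(e^{\ip{\xi}{\nabla V}})\le e^{L|\xi|^2/2}$. Averaging over
$\xi\sim\mathcal N(0,I/(2L))$ gives $\mu(e^{|\nabla V|^2/(4L)})\le2^{D/2}$. By
Lemma~\ref{lem:tilt},
\begin{equation}\label{eq:score}
\pi_{jh}(|\nabla V|^2)\le4L\,(K_j+D/2).
\end{equation}

\textbf{Step 2: The gradient controls the divergence.}
Lemma~\ref{lem:tilt}, with base measure $\nu_t$ and $g=\log\frac{d\nu_t}{d\mu}$, gives
\[
\KL(\pi_t\|\mu)=\KL(\pi_t\|\nu_t)+\pi_t(g)\le2\,\KL(\pi_t\|\nu_t)+R_2(\nu_t\|\mu).
\]
At time $jh+u$, with $0\le u<h$, the drifts of LMC and of the diffusion differ along $W$ by
at most $L|W_{jh+u}-W_{jh}|$. Moreover
$\E|W_{jh+u}-W_{jh}|^2=u^2\pi_{jh}(|\nabla V|^2)+2Du$. Fact~\ref{fact:girsanov} therefore
yields
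\begin{equation}\label{eq:rec}
K_k\le\frac{L^2h^2}{2}\sum_{j<k}\Big(\frac h3\,\pi_{jh}(|\nabla V|^2)+D\Big)
+R_2(\nu_{kh}\|\mu).
\end{equation}

\textbf{Step 3: Induction.}
By Fact~\ref{fact:decay}, $R_2(\nu_t\|\mu)\le\min\{H,e^{H-2t/\CP}\}$. Since
$LT\ge L\CP H\ge H$, condition \eqref{eq:schedule} gives $4Lh\le1/H$.

Let $0\le k\le N$, and suppose that $K_j\le2H$ for all $j<k$. For these $j$, inequality
\eqref{eq:score} gives $h\,\pi_{jh}(|\nabla V|^2)\le2+D/2\le3D$. So \eqref{eq:rec} gives
\[
K_k\le L^2DhT+R_2(\nu_{kh}\|\mu)\le\delta/4+\min\{H,e^{H-2kh/\CP}\}.
\]
In particular $K_k\le2H$, and the induction continues. At $k=N$ the same display gives
$K_N\le\delta/4+e^{-H}\delta^2\le\delta$.
\end{proof}

\section{Risk Minimization under LMC}\label{app:risk}

\subsection{Regularity and Isoperimetry of the Neural Losses}\label{app:reg}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $w_j$ be the rows of $w$. The gradient of $f$ in $w$ has blocks
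$a_j\sigma'(\ip{w_j}{x})x$, and its Hessian is block diagonal with blocks
$a_j\sigma''(\ip{w_j}{x})xx^\top$. Hence
\[
|f|\le G_0:=\sigma_0\|a\|_1,\qquad
|\nabla f|\le G_1:=\sigma_1\|a\|_2B_x,\qquad
\|\nabla^2f\|_{\rm op}\le G_2:=\sigma_2\|a\|_\infty B_x^2 .
\]
So the losses are uniformly bounded, and the chain rule gives the following values.
\[
\begin{array}{l|ccc}
 & M&\alpha&\beta\\\hline
\text{squared loss}&\frac12(B_y+G_0)^2&(B_y+G_0)G_1&\lambda+G_1^2+(B_y+G_0)G_2\\
\text{logistic loss}&G_0&G_1&\lambda+G_1^2/4+G_2
\end{array}
\]
For any valid $\alpha$ we have $\ip{w}{\nabla F_S(w)}\ge\lambda|w|^2-\alpha|w|$. Letting
$|w|\to\infty$ shows that any valid $\beta$ is at least $\lambda$. Completing the square
gives \eqref{eq:diss}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pi}]
The Gaussian $\gamma=\mathcal N(0,(\tau/\lambda)I)$ has Poincar\'e constant $\tau/\lambda$
\cite[Section 4.1]{bgl}, and $c\le d\mu_S/d\gamma\le ce^{M/\tau}$ for some $c>0$. Hence
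\[
\Var_{\mu_S}(\phi)\le\|\phi-\gamma(\phi)\|_{\mu_S}^2
\le ce^{M/\tau}\frac\tau\lambda\|\nabla\phi\|_\gamma^2
\le e^{M/\tau}\frac\tau\lambda\|\nabla\phi\|_{\mu_S}^2 .
\]
For a unit vector $\xi$, integration by parts and \eqref{eq:cov} give
$1=\Cov_{\mu_S}(\ip{\xi}{w},\ip{\xi}{\nabla V_S})\le\CP L$.
\end{proof}

\subsection{Two Intermediate Results}

\begin{lemma}[\textbf{Generalization Near the Gibbs Measure}]\label{lem:gen}
Let $\pi^S$ be probability measures, depending measurably on $S$, with
$\KL(\pi^S\|\mu_S)\le\delta$ almost surely. Then
\[
\E\,\pi^S(\gR-F_S)\le\frac{8\alpha^2\CP}{\tau n}\,e^{M/(\tau n)}
+\big(\tau+4\alpha\sqrt{\CP}\big)\delta .
\]
\end{lemma}

\begin{proof}
Write $\ell_i=\ell_{z_i}$ and $\bar\ell=\E\ell_1$. Put
\[
\eta=\frac1{\tau+4\alpha\sqrt{\CP}},\qquad
g=\eta(\gR-F_S)=\frac\eta n\sum_{i=1}^n(\bar\ell-\ell_i),\qquad
\tilde\mu=\mu_S^g\propto e^{\eta\gR-(\eta+1/\tau)F_S}.
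\]
By Lemma~\ref{lem:tilt},
\begin{equation}\label{eq:gap}
\pi^S(\gR-F_S)\le\frac\delta\eta+\frac1n\sum_{i=1}^n\tilde\mu(\bar\ell-\ell_i).
\end{equation}

\emph{The tilt has Poincar\'e constant at most $2\CP$.} The function $g$ is bounded, and
$|\nabla g|\le2\alpha\eta\le1/(2\sqrt{\CP})$. Given a bounded Lipschitz $C^1$ function
$\phi$, choose the constant $\phi_0$ so that $(\phi-\phi_0)e^{g/2}$ has mean zero under
$\mu_S$. Apply \eqref{eq:pi} to this function, divide by $\mu_S(e^g)$ and take square
roots:
\[
\|\phi-\phi_0\|_{\tilde\mu}
\le\sqrt{\CP}\,\big\|\nabla\phi+\tfrac12(\phi-\phi_0)\nabla g\big\|_{\tilde\mu}
\le\sqrt{\CP}\,\|\nabla\phi\|_{\tilde\mu}+\tfrac14\|\phi-\phi_0\|_{\tilde\mu}.
\]
Since $(4/3)^2\le2$, we get
$\Var_{\tilde\mu}(\phi)\le2\CP\|\nabla\phi\|_{\tilde\mu}^2$.

\emph{Deleting one data point.} Put $c=(\eta+1/\tau)/n\le2/(\tau n)$ and
$\rho_i=e^{c\ell_i}/\tilde\mu(e^{c\ell_i})$. The factor $e^{c\ell_i}$ cancels the term of
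$F_S$ that contains $z_i$, so the probability measure $\rho_i\tilde\mu$ does not depend on
$z_i$. Averaging over $z_i$ first gives
$\E\,\tilde\mu\big(\rho_i(\ell_i-\bar\ell)\big)=0$. Also $|\nabla\rho_i|\le c\alpha\rho_i$
and $\tilde\mu(\rho_i^2)\le\sup\rho_i\le e^{cM}$. So, by \eqref{eq:cov},
\[
\E\,\tilde\mu(\bar\ell-\ell_i)=\E\,\Cov_{\tilde\mu}(\ell_i-\bar\ell,\rho_i)
\le2\CP\cdot2\alpha\cdot c\alpha\,e^{cM/2}
\le\frac{8\alpha^2\CP}{\tau n}\,e^{M/(\tau n)}.
\]
Taking expectations in \eqref{eq:gap} finishes the proof.
\end{proof}

\begin{lemma}[\textbf{Empirical Risk Near the Gibbs Measure}]\label{lem:erm}
Suppose that \eqref{eq:diss} holds with $m>0$ and $b\ge0$, and that
$\KL(\pi\|\mu_S)\le\delta$. Then for every $\theta>0$,
\[
\pi(F_S)-\min F_S\le
\frac{\tau D}2\log\left(\frac{e\beta}m\Big(\frac b{\tau D}+1+\theta\Big)\right)
+\tau\Big(1+\frac1\theta\Big)\delta .
\]
\end{lemma}

\begin{proof}
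Write $V=V_S$, and put $v=(b+(1+\theta)\tau D)/m$ and $\psi(w)=D|w|^2/(2v)$. By
\eqref{eq:diss} and the choice of $v$, the potential $U=V-\theta\psi$ satisfies
\[
\ip{w}{\nabla U(w)}\ge\Big(\frac b\tau+D\Big)\frac{|w|^2}{v}-\frac b\tau .
\]
So $U$ grows quadratically, and the tilt $\tilde\mu=\mu_S^{\theta\psi}\propto e^{-U}$
exists. Integration by parts gives $\tilde\mu(\ip{w}{\nabla U})=D$, and hence
$\tilde\mu(|w|^2)\le v$. By Lemma~\ref{lem:tilt},
\[
\pi(\psi)\le\frac\delta\theta+\tilde\mu(\psi)\le\frac\delta\theta+\frac D2 .
\]
Let $V$ attain its minimum $V_*$ at $w_*$, so that $V(w)-V_*\le L|w-w_*|^2/2$. The first
inequality of Lemma~\ref{lem:tilt}, with $g=V-V_*-\psi$, gives
\[
\pi(V-V_*-\psi)\le\delta+\log\frac{\int e^{-\psi}\,dw}{\int e^{-(V-V_*)}\,dw}
\le\delta+\frac D2\log\frac{Lv}{D}.
\]
Add the last two displays and multiply by $\tau$.
\end{proof}

\subsection{Proof of the Risk Bound}

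\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: Adding the two errors.}
Since $\E\min F_S\le\gR^*$,
\[
\E[\gR(W_{Nh})]-\gR^*\le\E\,\pi_{Nh}(\gR-F_S)+\E\big[\pi_{Nh}(F_S)-\min F_S\big].
\]
Apply Theorem~\ref{thm:kl} and Lemmas~\ref{lem:gen} and~\ref{lem:erm}. For every pair
$(m',b')$ allowed by Lemma~\ref{lem:reg} and every $\theta>0$, we obtain
\begin{equation}\label{eq:master}
\begin{split}
\E[\gR(W_{Nh})]-\gR^*\le{}&\frac{16\alpha^2\CP\,e^{2M/(sn)}}{sn}
+\frac{\tau D}2\log\left(\frac{e\beta}{m'}\Big(\frac{b'}{\tau D}+1+\theta\Big)\right)\\
&+\Big(4\alpha\sqrt{\CP}+2\tau+\frac\tau\theta\Big)\delta .
\end{split}
\end{equation}

\textbf{Step 2: Matching the constants.}
In both cases $b\ge\alpha^2/(2\lambda)$, $m=\lambda/2$ and $\beta\ge\lambda$, so
\[
Q:=\beta^2(b+\tau D)/m\ge\alpha^2+\beta\tau D .
\]
The first term of \eqref{eq:master} is therefore at most $\tilde C_3/n$. Since
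$\Gamma\ge2\sqrt{Q\,\CP}$ and $\beta\CP\ge\tau$, we also have
\[
\alpha\sqrt{\CP}\le\Gamma/2,\qquad\tau\le\tau\sqrt D\le\Gamma/2 .
\]

In case (a), take $(m',b')=(3m/2,3b/2)$ and $\theta=1/2$. This pair is allowed because
$m'=3\lambda/4$ and $b'\ge\alpha^2/\lambda$. The second term of \eqref{eq:master} then
equals that of \eqref{eq:main}, and the third is at most
$4\Gamma\delta\le\Gamma\varepsilon$.

In case (b), take $(m',b')=(m,b)$ and $\theta=\bar\varepsilon/\sqrt D$. The second term of
\eqref{eq:master} exceeds that of \eqref{eq:main} by at most
$\tau D\theta/2\le\Gamma\varepsilon/4$. The third is at most
$\big(3+\frac1{2\bar\varepsilon}\big)\Gamma\bar\varepsilon^2/5\le\frac7{10}\Gamma\varepsilon$.
These two amounts sum to at most $\Gamma\varepsilon$, which proves \eqref{eq:main}.
\end{proof}

\end{document}
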